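# Sharp Thresholds for Sparse Matching Pursuit and Median Voting

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sparse Matching Pursuit (SMP), due to Berinde, Indyk and Ružić, recovers a $k$-sparse vector in $\mathbb R^n$ from a noisy sketch by repeatedly taking medians over an expander graph. We determine the largest expansion loss $\epsilon$ that it tolerates. Its $\ell_1$ guarantee holds for every $\epsilon<1/6$ and can fail for every $\epsilon>1/6$. If the algorithm keeps $2k$ coordinates, the threshold is $1/4$.

We also study random $\pm1$ signals and random matrices with $\Theta(\log(n/k))$ ones per column, as $k$ and $n/k$ grow. We find the exact sketch length needed by algorithms that discover columns only through their medians, in up to $(n/k)^\alpha$ rounds for a small $\alpha>0$. At the best column sparsity it is about $3.10\,k\ln(n/k)$. This lower bound covers SMP with ties broken by index or at random, and SMP attains it when ties are broken by a dithered median. Breaking ties by sums instead brings the constant arbitrarily close to $2$.

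## I. INTRODUCTION

In sparse recovery, a signal $x\in\mathbb R^n$ with few significant coordinates must be reconstructed from a short sketch $Ax$. Adjacency matrices of expander graphs are a useful choice of $A$. They give sketches of length $O(k\log(n/k))$ that are cheap to compute and to update.

Berinde, Indyk and Ružić [BIR08] introduced Sparse Matching Pursuit for these matrices. In each iteration, every coordinate takes the median of its residual measurements, and only the largest coordinates are kept. They proved an $\ell_1$ error bound when the expansion loss $\epsilon$ is below an unspecified constant. They also ran the algorithm on random $\pm1$ signals, where it needed three to five times as many measurements as linear programming.

This paper asks how far both findings can be improved. Figure 1 summarizes the answers.

| Setting | Recovery | Failure |
|---|---|---|
| All expanders, SMP [BIR08] | $\epsilon$ small | |
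| All expanders, SMP without its inner thresholding [FR13] | $\epsilon<1/12$ | |
| All expanders, either of the above | $\epsilon<1/6$ | $\epsilon>1/6$ |
| All expanders, SMP keeping $2k$ coordinates | $\epsilon<1/4$ | $\epsilon>1/4$ |
| Random instances, median voting | $c>3.10$ | $c<3.10$ |
| Random instances, SMP with ties by index | $c>7.44$ | $c<3.10$ |
| Random instances, SMP with ties by sums | $c>2$ | |

*Fig. 1. Rows without a citation are proved here. In the last three rows the sketch length is $c\,k\ln(n/k)$, and the column sparsity is the most favorable constant multiple of $\ln(n/k)$. The values 3.10 and 7.44 are rounded numerical minima of the functions in (2).*

The first group of results gives the exact expansion hypothesis for the main theorem of [BIR08]. The experiments in that paper keep $2k$ coordinates, and we show that this choice strictly enlarges the admissible range of $\epsilon$.

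The second group concerns the experimental gap. For Gaussian matrices, linear programming needs $(2+o(1))k\ln(n/k)$ measurements [DT09], [ALMT14]. Medians alone cannot reach this constant, even if the residual is replaced by an arbitrary adaptively chosen vector. The sparse matrices are not the obstacle, since a different tie-breaking rule approaches the constant $2$ on the same ensemble.

### A. Techniques and Related Work

SMP descends from [CM04] and [IR08]. The best explicit analysis of its iteration that we know is in [FR13, Section 13.4]. It bounds the error of the medians by $4\epsilon/(1-4\epsilon)$ times the current error, which leads to the condition $\epsilon<1/12$.

We obtain the factor $2\epsilon/(1-2\epsilon)$ by dividing the rows among the columns with Hall's theorem. This use of matchings is borrowed from the analysis of LP decoding in [FMS+07]. The better factor is not enough by itself, since the two thresholding steps together cost a factor of four, which gives only $\epsilon<1/10$. Our inequality, however, holds for every monotone subadditive measure of error. We use it first to reduce the *number* of large errors, and then show that the inner thresholding has become almost free.

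The example at $1/4$ is the familiar obstruction to majority decoding. The example at $1/6$ is an eight-column configuration in which two false coordinates support each other. For comparison, linear programming tolerates any fixed $\epsilon<1/3$ with exact measurements, if the degree and the expansion range are large enough [FMS+07], [DSV12].

For random sparse matrices, [BT13] derives sufficient conditions for recovery from expansion estimates. Our upper bounds instead use a large-deviation calculation for the first iteration, similar to the analysis of correlation thresholding in [FRG09]. The lower bound has to cover many adaptive rounds. Its proof changes measure so that the discovered columns become independent of the sketch, and then applies the Neyman–Pearson inequality to each of them.

## II. PRELIMINARIES AND FORMAL STATEMENT OF THE RESULTS

Let $A\in\{0,1\}^{m\times n}$ have $d$ ones per column. Write $\Gamma(i)$ for the set of rows in which column $i$ has a one, and $\Gamma(V)=\bigcup_{i\in V}\Gamma(i)$. We call $A$ an *$(s,d,\epsilon)$-expander* if $|\Gamma(V)|\ge(1-\epsilon)d|V|$ whenever $|V|\le s$.

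For $r\in\mathbb R^m$, let $\operatorname{med}(r)_i$ be the median of $(r_j)_{j\in\Gamma(i)}$. For even $d$, any value between the two middle entries is allowed. The operator $H_K$ keeps $K$ coordinates of largest magnitude and zeroes the others.

Given $b=Ax+\mu$, SMP with parameter $K\le n/2$ starts from $x^0=0$ and sets
$$x^{t+1}=H_K\big[x^t+H_{2K}[\operatorname{med}(b-Ax^t)]\big].$$

### A. Arbitrary expanders

**Theorem 1.** *Let $K=k$ and $0<\epsilon<1/6$, or let $K=2k$ and $0<\epsilon<1/4$. There are $C$ and $\beta<1$, depending only on $\epsilon$, with the following property. For every $(k+3K,d,\epsilon)$-expander, every $k$-sparse $x$, every $\mu$ and every way of breaking ties,*
$$\|x-x^t\|_1\le C\big(\beta^t\|x\|_1+\|\mu\|_1/d\big)\quad\text{for all }t.$$

The $\ell_1/\ell_1$ guarantee for general signals follows as in [BIR08], by counting the sketch of the tail as noise.

**Theorem 2.** *Fix $\epsilon$, let $k$ be a multiple of $6$, and let $k\le s\le n/4$. In each case below there are an $(s,d,\epsilon)$-expander with $d=O(\log(n/s))$ and $m=O(sd)$, and a non-zero $k$-sparse $x$, such that the following holds however ties are broken.*

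*(a) If $\epsilon>1/6$, there are arbitrarily small vectors $\mu$ for which SMP with $K=k$ has $\|x-x^t\|_1\ge\frac25\|x\|_1$ for all $t$.*

*(b) If $\epsilon>1/4$ and $\mu=0$, then $x^t=0$ for all $t$ and all $K$.*

### B. Random instances

Now let the sets $\Gamma(i)$ be independent uniform $d$-subsets of the rows, with $d$ odd. Independently, let $x$ have a uniform support $S$ of size $k$, with independent uniform signs $\pm1$ on $S$. Let $b=Ax$. For constants $c,\lambda>0$, we take limits with
$$k\to\infty,\qquad L:=\ln(n/k)\to\infty,\qquad \frac m{kL}\to c,\qquad \frac{kd}m\to\lambda. \tag{1}$$
Thus $d/L\to c\lambda$. We write "whp" for "with probability tending to one".

Let $Y$ be the difference of two independent Poisson variables of mean $\lambda/2$. Put $f(v)=\Pr[Y=v]=e^{-\lambda}I_v(\lambda)$, where $I_v$ is the modified Bessel function. Define
$$c_{\rm med}(\lambda)=\frac{-2}{\lambda\ln\big(1-(f(0)+f(1))^2\big)},\qquad c_0(\lambda)=\frac{-2}{\lambda\ln\big(1-f(0)^2\big)}. \tag{2}$$
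Numerically, $\min c_{\rm med}\approx3.101$, near $\lambda=3.1$, and $\min c_0\approx7.435$, near $\lambda=0.5$. Section V-C proves that $c_{\rm med}(\lambda)>2.5$ for every $\lambda$.

**Definition.** A *median-voting algorithm* with list size $\ell$ receives $b$ and a random seed independent of $(A,x)$, but not $A$ itself. The seed fixes an ordering of the column indices for each round. In each round the algorithm submits a vector $r\in\mathbb R^m$, which may be any function of what it has received. It is then *shown* the $\ell$ columns with the largest $|\operatorname{med}(r)_i|$, together with their sets $\Gamma(i)$. Ties are broken by that round's ordering.

SMP with ties broken by index or at random is such an algorithm, with $\ell=2K$.

**Theorem 3.** *Assume (1) with $c<c_{\rm med}(\lambda)$. There is $\alpha=\alpha(c,\lambda)>0$ such that every median-voting algorithm with $T\le(n/k)^\alpha$ rounds and list size $\ell\le k(n/k)^\alpha$ is whp shown only $o(k)$ columns of $S$.*

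**Theorem 4.** *Assume (1) and run SMP with $K=k$. In each case below, whp $x^1$ differs from $x$ in $o(k)$ coordinates and $x^t=x$ for all $t\ge1+\lceil\log_2k\rceil$.*

*(a) $c>c_0(\lambda)$, and ties are broken arbitrarily.*

*(b) $c>c_{\rm med}(\lambda)$, and ties in the first iteration favor larger $|\operatorname{med}(b+\zeta)_i|$. Here the $\zeta_j$ are independent and uniform on $(-\frac12,\frac12)$.*

*(c) $c>2$, $\lambda$ is large enough in terms of $c$, and ties in the first iteration favor larger $|\sum_{j\in\Gamma(i)}b_j|$.*

With later ties broken by index, the algorithm in (b) is a median-voting algorithm. Theorem 3 is therefore sharp for every $\lambda$. Neither rule changes the asymptotic running time of SMP or affects Theorem 1.

## III. THE EXPANSION THRESHOLD

### A. Main Lemmas

A *gauge* is an even, subadditive function $\varphi:\mathbb R\to[0,\infty)$ that is non-decreasing on $[0,\infty)$ and has $\varphi(0)=0$. Write $\Phi(v)=\sum_i\varphi(v_i)$. We use two kinds. The indicator of $t\neq0$ counts non-zero entries. The gauge $\min(|t|,\theta)$ gives a sum that we call $\Phi_\theta$, so that $\Phi_\infty$ is the $\ell_1$ norm.

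Put $\rho=2\epsilon/(1-2\epsilon)$. The next three lemmas are proved in Section IV.

**Lemma 5.** *Let $A$ be an $(s,d,\epsilon)$-expander with $\epsilon\le1/4$. Let $\operatorname{supp}u\subseteq V$ with $|V|\le s$, and let $e=\operatorname{med}(Au+\mu)-u$. For every gauge,*
$$\Phi(e_V)\le\rho\,\Phi(u)+4\Phi(\mu)/d.$$

We use the following notation for one iteration, starting from a $K$-sparse vector $z$.

- $S=\operatorname{supp}x$, and $Z$ is any $K$-set containing $\operatorname{supp}z$.
- $u=x-z$, $w=\operatorname{med}(b-Az)$ and $e=w-u$.
- $B$ is the $2K$-set kept by $H_{2K}$, and $y=z+w_B$.
- $Z'$ is the $K$-set kept by $H_K$, and $u'=x-y_{Z'}$ is the new error.
- $V=S\cup Z\cup B$, so that $|V|\le k+3K$.

**Lemma 6.** *Let $r=|S\setminus Z|$ and $r'=|S\setminus Z'|$. For every gauge, reading $0/0$ as $0$,*
$$\Phi(u')\le\Big(1+\frac{r'}{K-k+r'}\Big)\min\Big\{2,\frac K{K-r}\Big\}\Phi(e_V)\le4\Phi(e_V).$$

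**Lemma 7.** *Assume the hypotheses of Theorem 1, and let $\eta>0$ satisfy $\eta\ge\|\mu\|_1/d$. For each $\delta\in(0,1)$ there are $t_0$ and $G\ge1$, depending only on $\epsilon$ and $\delta$, such that at most $\delta k$ coordinates of $x-x^{t_0}$ exceed $G\eta/k$ in magnitude.*

### B. Proof of Theorem 1

Let $g=2k/K\in\{1,2\}$. The hypothesis on $\epsilon$ says exactly that $g\rho<1$. Choose $\delta>0$ so small that
$$g':=\frac{g+9\delta}{1-2\delta}\le4\quad\text{and}\quad\beta:=g'\rho<1.$$
Put $M=32/((1-\beta)\delta)$. Fix any positive $\eta\ge\|\mu\|_1/d$, and take $t_0$ and $G$ from Lemma 7 applied with $\delta/2$.

*Choosing a scale.* Consider the intervals $(\theta/M,\theta]$ with $\theta=M^{i+1}G\eta/k$, for $0\le i\le\lfloor1/\delta\rfloor$. They are disjoint, so one of them contains at most $\delta k$ of the numbers $|x_i|$. Fix that $\theta$. Then $k\theta=O_\epsilon(\eta)$ and $G\eta\le k\theta/M$.

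Let $\bar x$ be $x$ with all entries of magnitude at most $\theta/M$ set to zero. Then $\|x-\bar x\|_1\le k\theta/M$, and $b=A\bar x+\bar\mu$ with $\|\bar\mu\|_1/d\le2k\theta/M$. From iteration $t_0$ on, we regard $\bar x$ as the signal, and $S,u,u',e$ refer to it.

Since $x-x^{t_0}$ has at most $3k$ non-zero entries, at time $t_0$ we have $\Phi_\theta(u)\le\delta k\theta/2+3G\eta+k\theta/M$. As $M\ge8/\delta$, this gives
$$\Phi_\theta(u)\le\delta k\theta. \tag{3}$$

*The invariant.* Suppose (3) holds before an iteration. All but at most $\delta k$ indices of $S$ have $|\bar x_i|>\theta$. Each such index outside $Z$ contributes $\theta$ to $\Phi_\theta(u)$, so $r\le2\delta k$.

Lemma 5 gives $\Phi_\theta(e_V)\le2\delta k\theta$, and Lemma 6 then gives $\Phi_\theta(u')\le8\delta k\theta$. The same counting now shows $r'\le9\delta k$. With these bounds on $r$ and $r'$, the factor in Lemma 6 is at most $g'$. Hence
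$$\Phi(u')\le\beta\,\Phi(u)+32k\theta/M=\beta\,\Phi(u)+(1-\beta)\delta k\theta$$
for both $\Phi=\Phi_\theta$ and $\Phi=\Phi_\infty$.

The first choice shows that (3) persists. The second gives, for $t\ge t_0$,
$$\|\bar x-x^t\|_1\le\beta^{t-t_0}\|\bar x-x^{t_0}\|_1+\delta k\theta.$$
For the first $t_0$ iterations, Lemmas 5 and 6 give $\|x-x^{t+1}\|_1\le4\|x-x^t\|_1+16\eta$. Altogether $\|x-x^t\|_1\le C(\beta^t\|x\|_1+\eta)$. Letting $\eta$ decrease to $\|\mu\|_1/d$ finishes the proof. ∎

*Remark.* If $H_{2K}$ is omitted and $K=k$, as in [FR13], then $y=x+e$. Lemma 5 with $V=S\cup Z\cup Z'$ and the last paragraph of the proof of Lemma 6 give
$$\|u'\|_1\le\frac{4\epsilon}{1-2\epsilon}\|u\|_1+8\|\mu\|_1/d.$$
This is a contraction for $\epsilon<1/6$. The example below applies to this variant too.

### C. Proof of Theorem 2

Let $d=6h$, where $h$ is a sufficiently large multiple of $\log(n/s)$. In both parts, $A$ is a disjoint union of small gadgets and one $(s,d,\epsilon)$-expander on the remaining columns. The standard random construction provides the latter with $O(sd)$ rows. Signal and noise vanish on that part, so its medians are always zero.

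*(a)* Use $k/6$ copies of the following gadget. For each sign $\sigma\in\{+,-\}$ it has one *decoy*, one *victim* and two *helpers*.

- The two decoys share $2h$ rows.
- Each decoy shares $h+1$ further rows with the victim of its sign.
- Each decoy shares $h$ further rows with each helper of its sign.

All other rows meet a single column. Split the rows shared by the two decoys equally between them, give every other shared row to its decoy, and give each unshared row to its column. Every column then owns at least $d-h-1\ge(1-\epsilon)d$ rows. So every set of gadget columns expands as required.

Set $x$ to $2\sigma$ on helpers, $\sigma$ on victims and $0$ on decoys. This vector is $k$-sparse. For any $\gamma\in(0,1)$, let $\mu$ equal $\sigma\gamma$ on the rows shared by the decoy and victim of sign $\sigma$, and zero elsewhere.

In the first iteration, the positive decoy sees $3h-1$ zeros, $h+1$ entries equal to $1+\gamma$, and $2h$ entries equal to $2$. Its median is $1+\gamma$, and the negative decoy is symmetric. Helpers and victims receive their true values. There are $4k/3$ non-zero medians, so $H_{2k}$ has no effect. The helpers and decoys number exactly $k$, so $H_k$ keeps them and removes the victims.

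In the next iteration, the residual vanishes on the rows shared by the two decoys and on those shared by a decoy and a victim. Each decoy therefore sees $3h+1>d/2$ zeros and has median $0$. Each helper has median $0$, and each victim has median $\sigma$. Thus $H_k$ receives the same vector as before, and $x^1$ is a fixed point. Each gadget has signal mass $10$ and error at least $4$, however small $\gamma$ is.

*(b)* Use $k/2$ pairs of columns, each pair sharing $d/2+1$ rows and carrying the values $1$ and $-1$. The expansion loss is $1/4+1/(2d)\le\epsilon$, and every median is zero. ∎

## IV. PROOFS OF LEMMAS 5, 6 AND 7

### A. Proof of Lemma 5

Every subset of $V$ expands. By the fractional form of Hall's theorem, there are weights $\omega_{ij}\ge0$, for $i\in V$ and $j\in\Gamma(i)$, such that
$$\sum_j\omega_{ij}=(1-\epsilon)d\quad\text{for each }i,\qquad\sum_i\omega_{ij}\le1\quad\text{for each }j.$$

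The error $e_i$ is a median of the $d$ numbers
$$\nu_{ij}=\mu_j+\sum_{i'\ne i:\ j\in\Gamma(i')}u_{i'},\qquad j\in\Gamma(i).$$
So at most $d/2$ of these rows have $|\nu_{ij}|<|e_i|$. Since $\omega_{ij}\le1$, the other rows carry weight at least $(1/2-\epsilon)d$. Therefore
$$(1/2-\epsilon)d\,\varphi(e_i)\le\sum_{j\in\Gamma(i)}\omega_{ij}\Big(\varphi(\mu_j)+\sum_{i'\ne i:\ j\in\Gamma(i')}\varphi(u_{i'})\Big).$$

Sum over $i\in V$. The coefficient of $\varphi(\mu_j)$ is at most $1$. The coefficient of $\varphi(u_{i'})$, for $i'\in V$, is at most $\sum_{j\in\Gamma(i')}(1-\omega_{i'j})=\epsilon d$. Dividing by $(1/2-\epsilon)d\ge d/4$ proves the lemma. ∎

### B. Proof of Lemma 6

Let $\tau=\min_{i\in B}|w_i|$, $Q=V\setminus B$ and $N=B\setminus(S\cup Z)$. The vector $y-x$ equals $e$ on $B$, equals $e-w$ on $Q$, and vanishes outside $V$. Hence
$$|y_i-x_i|\le|e_i|+\tau\,\mathbf 1[i\in Q]\qquad(i\in V). \tag{4}$$
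Since $|S\cup Z|=K+r$, we have $|N|=K-r+|Q|$. On $N$ we have $|e_i|=|w_i|\ge\tau$, so $|N|\varphi(\tau)\le\Phi(e_V)$.

Let $X=\Phi((y-x)_{S\cup Z'})$. By (4),
$$X\le\Phi(e_{V\cap(S\cup Z')})+|Q|\varphi(\tau).$$
As $|Q|\le|N|$, this gives $X\le2\Phi(e_V)$. Moreover, $N\setminus Z'$ is disjoint from $S\cup Z'$ and has at least $|Q|-r$ elements. So for $r<K$ we also have
$$X\le\Phi(e_V)+r\varphi(\tau)\le\frac K{K-r}\Phi(e_V).$$

Finally, subadditivity gives $\Phi(u')\le X+\Phi(y_{S\setminus Z'})$. The set $Z'\setminus S$ has at least $K-k+r'$ elements, and each has $|y_i|$ at least as large as every element of $S\setminus Z'$. Since $\Phi(y_{Z'\setminus S})\le X$, we get $\Phi(y_{S\setminus Z'})\le\frac{r'}{K-k+r'}X$. ∎

### C. Proof of Lemma 7

Let $g=2k/K$ and $\delta'=(1-g\rho)\delta/4$. Suppose that $\theta\ge\eta/k$ and that at most $a\le k$ coordinates of $u$ exceed $\theta$ in magnitude. Put $\theta'=7\theta/\delta'$. We claim that at most $g\rho a+2\delta'k$ coordinates of $u'$ exceed $6\theta'$.

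The vector $u$ has at most $3k$ non-zero entries, so Lemma 5 gives
$$\Phi_{\theta'}(e_V)\le\rho a\theta'+3k\theta+4\eta\le(\rho a+\delta'k)\theta'.$$
Thus $P=\{i\in V:|e_i|>\theta'\}$ has $|P|\le\rho a+\delta'k<k$. Since $a+|P|<2K$, some $i\in B$ has both $|u_i|\le\theta$ and $|e_i|\le\theta'$. Hence $\tau\le2\theta'$, and (4) gives $|y_i-x_i|\le3\theta'$ for all $i\notin P$.

Suppose some $i\notin P$ has $|u'_i|>6\theta'$. Then $i\in S\setminus Z'$ and $|y_i|>3\theta'$. Every coordinate in $Z'$ is at least as large, so $Z'\setminus S\subseteq P$.

- If $K=2k$, this is impossible, because $|Z'\setminus S|\ge k>|P|$.
- If $K=k$, the number of such $i$ is at most $|S\setminus Z'|\le|Z'\setminus S|\le|P|$.

In both cases at most $g|P|$ coordinates of $u'$ exceed $6\theta'$, which proves the claim.

The new bound on the count is again at most $k$, so we can iterate, starting from $a=k$ and $\theta=\eta/k$. After $t$ iterations, at most $((g\rho)^t+\delta/2)k$ coordinates exceed $(42/\delta')^t\eta/k$. Choose $t_0$ with $(g\rho)^{t_0}\le\delta/2$. ∎

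## V. RANDOM SIGNALS

We call a column outside $S$ a *null* column. A column *lies mostly in* a set $R$ of rows if $|\Gamma(i)\cap R|>d/2$. We need two groups of elementary facts.

**Sampling.** Let $\Gamma$ be a uniform $d$-subset of the rows. For weights $\omega_j\ge0$, Maclaurin's inequality states that
$$\mathbb E\prod_{j\in\Gamma}\omega_j\le\Big(\frac1m\sum_j\omega_j\Big)^d. \tag{5}$$
Let $J(p)=-\frac12\ln(4p(1-p))$, which is decreasing on $(0,1/2]$. If $|R|/m\to p\in(0,1/2)$, then
$$\Pr[\,|\Gamma\cap R|>d/2\,]=e^{-(J(p)+o(1))d}. \tag{6}$$
For the upper bound, apply (5) with weight $(1-p)/p$ on $R$ and $1$ elsewhere. For the lower bound, keep only the outcome $|\Gamma\cap R|=(d+1)/2$ and use $d=o(m)$.

Put $q=\Pr[Y\ge2]+f(1)/2=(1-f(0)-f(1))/2$. Then (2) can be written as
$$c_{\rm med}=\frac1{\lambda J(q)},\qquad c_0=\frac1{\lambda J(\Pr[Y\ge1])}.$$

**The likelihood ratio.** Let $\Lambda(v)=f(v-1)/f(v)$, so that $\mathbb E\Lambda(Y)=1$. The distribution $f$ is a convolution of log-concave distributions, so it is log-concave. Hence $\Lambda$ is non-decreasing, and
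$$f(v-a)\le f(v)\Lambda(v)^a\quad\text{for integers }a\ge0. \tag{7}$$
The identity $vf(v)=\frac\lambda2(f(v-1)-f(v+1))$, with the symmetry and unimodality of $f$, gives $\Lambda(v)\le1+2|v|/\lambda$. So $\Lambda(Y)$ has all exponential moments.

Let $\tau=\Lambda(1)=f(0)/f(1)$. By monotonicity, $\mathbb E(\Lambda(Y)-\tau)_+=\Pr[Y\ge1]-\tau\Pr[Y\ge2]$. Therefore
$$\mathbb E(\Lambda(Y)-\tau)_++\tau q=\Pr[Y\ge1]+f(0)/2=1/2. \tag{8}$$

### A. Proof of Theorem 3

*Constants.* Since $c\lambda J(q)<1$, we can fix $p<q$ with $c\lambda J(p)<1$. For $z\ge1$, define
$$\psi(v)=z^{-1/2}\Big(\Lambda(v)+(z-1)\big[(\Lambda(v)-\tau)_++\tau p\big]\Big).$$
By (8), $\mathbb E\psi(Y)=z^{-1/2}\big(1+(z-1)(\frac12-\tau(q-p))\big)$. At $z=1$ this equals $1$ and has negative derivative. Fix $z>1$ and $\kappa>0$ with $\mathbb E\psi(Y)=1-4\kappa$.

Choose $\alpha>0$ such that $c\lambda J(p)<1-4\alpha$ and $\alpha<\kappa c\lambda$. Let $\gamma>0$ be any sufficiently small constant, and put $h=\lceil\gamma k\rceil$. It suffices to prove that whp at most $3h$ columns of $S$ are shown.

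*Step 1: large row sets are crowded by null columns.* Call a column *early* if it is among the first $n'=\lceil ne^{-2\alpha L}\rceil$ in at least one of the $T$ orderings. The expected number of early columns in $S$ is at most $kTn'/n=o(k)$. Condition on $x$ and the seed. We may assume that $S$ has at most $h$ early columns, and $(1/2+o(1))k$ columns of each sign.

Fix a round and a set $R$ of $\lceil pm\rceil$ rows. The first $n'$ columns in that round's ordering include at least $n'/2$ nulls. By (6), the expected number of these that lie mostly in $R$ is at least $ke^{2\alpha L}/2$. By the Chernoff bound, fewer than $\ell$ do so with probability at most $\exp(-ke^{2\alpha L}/16)$.

There are at most $T2^m=e^{O(kL)}$ choices of the round and of $R$. So whp, for every round and every $R$ with $|R|\ge pm$, at least $\ell$ of the first $n'$ columns lie mostly in $R$.

On this event, suppose a non-early column $i$ is shown in response to $r$, and say $\operatorname{med}(r)_i=a\ge0$. Then $i$ lies mostly in $R=\{j:r_j\ge a\}$. We must have $|R|<pm$, since otherwise $\ell$ earlier columns would have medians at least $a$. Negative medians are symmetric. We conclude:

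> (∗) A non-early column shown in response to $r$ lies mostly in $R^+(r)$ or in $R^-(r)$.

Here $R^+(r)$ and $R^-(r)$ are the sets of $\lfloor pm\rfloor$ rows with the largest and the smallest entries of $r$, with ties broken by row index.

*Step 2: certificates.* Suppose that (∗) holds and more than $3h$ columns of $S$ are shown. Stop at the first round by whose end $h$ non-early support columns of one sign have been shown. Let $D$ consist of $h$ such columns, including all those shown before that round. Let $D'$ consist of the other support columns shown before that round. Then $|D'|\le2h$.

For $i\in D$, record the first round $t_i$ in which it is shown, and a sign $\sigma_i$ supplied by (∗). Call $(D,D',(t_i,\sigma_i)_{i\in D})$ a *certificate*. Since $\alpha<\kappa c\lambda$ and $d\to\infty$, the number of possible certificates is eventually at most
$$3^k(2T)^h\le e^{\kappa dh}. \tag{9}$$

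Now fix a possible certificate. For $i\in D$, simulate the algorithm on the sketch $b$, making available only the nulls, the columns of $D'$, and those $i'\in D$ with $t_{i'}<t_i$. Let $r^{(i)}$ be the vector submitted in round $t_i$ of the simulation, and put $R_i=R^{\sigma_i}(r^{(i)})$. On inputs that cannot arise in a real run, define the algorithm arbitrarily.

Removing columns that have not yet been shown changes none of the answers so far. Hence, if this certificate arises, $r^{(i)}$ is the real query, and the following event holds:
$$\mathcal F=\{\text{every }i\in D\text{ lies mostly in }R_i\}.$$
By (9), it remains to prove that $\Pr[\mathcal F]\le e^{-2\kappa dh}$. Here we condition only on $x$ and the seed.

*Step 3: change of measure.* By symmetry, assume that $x=+1$ on $D$. Fix a set $U\subseteq S\setminus(D\cup D')$ with exactly $k'=\lfloor(1/2-4\gamma)k\rfloor$ columns of each sign. We claim that, for every $v\in\mathbb Z^m$,
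$$\Pr[Ax_U=v]\le e^{\kappa dh}\prod_jf(v_j). \tag{10}$$

To generate the product distribution, throw a Poisson number of positive balls, with mean $\lambda m/2$, into uniform rows, and independently do the same with negative balls. Condition on both counts being $k'd$, and on each consecutive block of $d$ balls landing in distinct rows. The result is distributed as $Ax_U$.

A Poisson variable of mean $\nu$ equals $N\ge1$ with probability at least $e^{-(N-\nu)^2/\nu}/(e\sqrt N)$. So both counts are right with probability at least $\exp(-64\gamma^2kd-o(kd))$. All blocks have distinct rows with probability at least $e^{-kd^2/m}=e^{-o(kd)}$. This proves (10) when $64\gamma<\kappa$.

Condition also on all columns outside $D\cup U$, and put $v=Ax_{D\cup U}$. Then $b$ is determined by $v$. Each $R_i$ is determined by $v$ and by those columns $i'\in D$ with $t_{i'}<t_i$. By (10) and (7),
$$\Pr[\mathcal F]\le e^{\kappa dh}\;\mathbb E^*\Big[\mathbf 1_{\mathcal F}\prod_{i\in D}\prod_{j\in\Gamma(i)}\Lambda(v_j)\Big]. \tag{11}$$
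Under $\mathbb E^*$, the $v_j$ are independent copies of $Y$. The columns of $D$ are uniform, independent of each other, and independent of $v$.

*Step 4: one column at a time.* Fix $v$ and a set $R$ with $|R|\le pm$. We have
$$\Lambda(v_j)\mathbf 1[j\in R]\le(\Lambda(v_j)-\tau)_++\tau\mathbf 1[j\in R].$$
Together with (5), this gives
$$\mathbb E_\Gamma\Big[\mathbf 1[|\Gamma\cap R|>d/2]\prod_{j\in\Gamma}\Lambda(v_j)\Big]\le z^{-d/2}\Big(\frac1m\sum_j\Lambda(v_j)z^{\mathbf 1[j\in R]}\Big)^d\le\Big(\frac1m\sum_j\psi(v_j)\Big)^d.$$

The right side does not depend on $R$. We can therefore integrate out the columns of $D$ in decreasing order of $t_i$. Put $\theta=dh/m$, which tends to $\gamma\lambda$. Using $a\le e^{a-1}$, the expectation in (11) is at most
$$\mathbb E^*\Big(\frac1m\sum_j\psi(v_j)\Big)^{dh}\le\big(\mathbb E\,e^{\theta(\psi(Y)-1)}\big)^m=\big(1-4\kappa\theta+O(\theta^2)\big)^m.$$
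For small $\gamma$ this is at most $e^{-3\kappa dh}$. Hence $\Pr[\mathcal F]\le e^{-2\kappa dh}$, as required. ∎

### B. Proof of Theorem 4

*Row statistics.* The expected number of support columns meeting two given rows is at most $k(d/m)^2\to0$. So any two entries of $b$ converge jointly to independent copies of $Y$.

By Chebyshev's inequality, the empirical distributions of $b$ and $b+\zeta$ converge in probability to those of $Y$ and $Y+\zeta_1$, where $\zeta_1$ is independent of $Y$. Each exponential moment of $b_j$ stays bounded, so also, in probability,
$$\frac1m\sum_je^{\pm b_j/\lambda}\to e^{\lambda(\cosh(1/\lambda)-1)}.$$
The same statements hold after the contribution of one support column is removed.

*Support columns.* Fix a small $\xi\in(0,1/2)$. Call $i\in S$ *good* if $\operatorname{med}(b+\zeta)_i$ and $\frac1d\sum_{j\in\Gamma(i)}b_j$ both differ from $x_i$ by less than $\xi$. Since $d$ is odd, rounding $\operatorname{med}(b+\zeta)_i$ to the nearest integer gives $\operatorname{med}(b)_i$. A good support column therefore has $\operatorname{med}(b)_i=x_i$.

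The set $\Gamma(i)$ is independent of the other columns' contribution to $b$, and $\Pr[Y+\zeta_1\ge\xi]<1/2$. By (6) and symmetry, the first condition holds whp. The error in the second condition has mean square at most $k/m+kd^2/m^2\to0$. By Markov's inequality, whp all but $o(k)$ support columns are good.

*Null columns.* These are independent of $(b,\zeta)$, so we may condition on typical row statistics. In each case we define *bad* null columns, and show that a given null is bad with probability at most $e^{-(1+\Omega(1))L}$.

(a) A null is bad if its median is non-zero. Apply (6) and $c\lambda J(\Pr[Y\ge1])>1$.

(b) A null is bad if $|\operatorname{med}(b+\zeta)_i|\ge1-\xi$. We have $\Pr[Y+\zeta_1\ge1-\xi]=q+\xi f(1)$, and $c\lambda J(q+\xi f(1))>1$ for small $\xi$. Apply (6).

(c) A null is bad if $|\operatorname{med}(b)_i|\ge2$ or $|\sum_{j\in\Gamma(i)}b_j|\ge(1-\xi)d$. As $\lambda\to\infty$, both $f(0)$ and $f(1)$ are asymptotic to $(2\pi\lambda)^{-1/2}$. Hence $\lambda J(\Pr[Y\ge2])\to9/(4\pi)>1/2$, and (6) handles the first event. By (5) with weights $e^{\pm b_j/\lambda}$, the second event has probability at most
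$$2\exp\Big(-cL\big[1-\xi-\lambda^2(\cosh(1/\lambda)-1)-o(1)\big]\Big).$$
Since $\lambda^2(\cosh(1/\lambda)-1)\to1/2$ and $c>2$, this suffices for small $\xi$ and large $\lambda$.

As $n=ke^L$, whp there are only $o(k)$ bad nulls. In all three cases, the first iteration ranks every good support column above every null that is not bad. Hence $x-x^1$ has $o(k)$ non-zero entries.

*Small sets expand.* Expose the $ad$ row choices of $a$ given columns in turn. Each repeats an earlier row with conditional probability at most $ad/(m-d)\le2\lambda a/k$. So the probability that some $a$-set has fewer than $0.9\,ad$ neighbors is at most
$$\Big[e^{1+L}\,\frac ka\,\Big(\frac{2^{11}\lambda a}k\Big)^{d/10}\Big]^a.$$
For a small enough constant $\gamma_0\in(0,1)$, the bracket tends to zero uniformly over $1\le a\le\gamma_0k$. Thus whp $A$ is a $(\gamma_0k,d,1/10)$-expander, for which $\rho=1/4$.

*Later iterations.* Suppose that $u=x-x^t$ has $a$ non-zero entries, where $1\le a\le\gamma_0k/2$. Then $e=\operatorname{med}(Au)-u$ has at most $a/4$ non-zero entries. Otherwise, adding $\lfloor a/4\rfloor+1$ of them to $\operatorname{supp}u$ would give a set that violates Lemma 5 for the counting gauge.

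Consequently $H_{2k}$ has no effect, and $H_k$ deletes at most $a/4$ non-zero entries of $x+e$. The new error has at most $a/2$ non-zero entries. After $\lceil\log_2k\rceil$ such iterations the error is zero, and it stays zero. ∎

### C. A uniform bound on the constant

Fourier inversion and a change of variable give
$$F:=f(0)+f(1)=\frac4\pi\int_0^1e^{-2\lambda t^2}\sqrt{1-t^2}\,dt.$$

Let $\lambda\le0.8$. The inequality $e^{-a}\le1-a+a^2/2$ gives $F\le1-\lambda/2+\lambda^2/4$, and hence $1-F^2\ge\lambda/2$. So $c_{\rm med}\ge2/(\lambda\ln(2/\lambda))\ge e$.

Let $\lambda\ge0.8$. The inequality $\sqrt{1-t^2}\le e^{-t^2/2}$ gives $F^2\le2/(\pi(\lambda+1/4))$. Using $-\ln(1-a)\le a/\sqrt{1-a}$, we obtain
$$c_{\rm med}\ge\pi\sqrt{1-0.137/\lambda-0.097/\lambda^2}>2.5.$$

### D. Discussion

The main quantity left undetermined is the exact constant for SMP with ties broken by index. We prove only that it lies between $c_{\rm med}(\lambda)$ and $c_0(\lambda)$. For $n=20000$ and $k=50$, the expression $7.44\,k\ln(n/k)$ is about $2230$, close to the $2000$ measurements reported in [BIR08]. This suggests that the upper bound is the true value.

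The gains in Theorem 4(b) and (c) are proved only for signals with equal magnitudes. We have also not optimized the constant $C$ in Theorem 1, which in our proof grows rapidly as $\epsilon$ approaches the threshold.

## REFERENCES

[ALMT14] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.

[BIR08] R. Berinde, P. Indyk, and M. Ružić. Practical near-optimal sparse recovery in the L1 norm. *Allerton*, 2008.

[BT13] B. Bah and J. Tanner. Vanishingly sparse matrices and expander graphs, with application to compressed sensing. *IEEE Trans. Inform. Theory*, 2013.

[CM04] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *LATIN*, 2004.

[DSV12] A. Dimakis, R. Smarandache, and P. Vontobel. LDPC codes for compressed sensing. *IEEE Trans. Inform. Theory*, 2012.

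[DT09] D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.

[FMS+07] J. Feldman, T. Malkin, R. Servedio, C. Stein, and M. Wainwright. LP decoding corrects a constant fraction of errors. *IEEE Trans. Inform. Theory*, 2007.

[FR13] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[FRG09] A. Fletcher, S. Rangan, and V. Goyal. Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Trans. Inform. Theory*, 2009.

[IR08] P. Indyk and M. Ružić. Near-optimal sparse recovery in the L1 norm. *FOCS*, 2008.
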